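# When Does More Treatment Mean a Larger Effect? The Resolution of Count-Based Difference-in-Differences

Claude

*Autonomous unpublished manuscript*

**Abstract.** When treatment switches on and off, difference-in-differences estimates are often reported by the number of treated periods. We ask whether these parameters rise with the count when every additional treated period is beneficial. Let selection follow a dynamic logit model with unrestricted fixed effects and any state-dependence odds ratio $\theta\ge1$. We show that the largest possible reversal between any two counts is given exactly by two observable frequencies. Counts that differ by $m$ are correctly ordered at all horizons and for all fixed-effect distributions if and only if $m\ge\sqrt\theta-1$. Under a dynamic probit model, or under negative state dependence, the required difference grows linearly with the horizon. In the logit model, conditioning on current treatment status restores the ordering of all counts. The proofs rest on an extension of Efron's monotonicity theorem to two-state Markov chains of arbitrarily strong persistence.

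## 1 Introduction

Many difference-in-differences (DiD) applications involve a treatment that units enter and leave repeatedly, such as union membership (Vella and Verbeek, 1998). There are then too many treatment paths to estimate an effect for each. Building on Manski (2013), Yanagi (2023) replaces the path with a low-dimensional *effective treatment* and identifies an average treatment effect for movers (ATEM) at each of its values. Even if the effective treatment is misspecified, each ATEM is a convex average of effects relative to no treatment.

One of his three leading specifications is the *number* of treated periods. It is hard to look at these ATEMs without comparing them. If workers with four union years show a smaller premium than workers with three, one infers that an additional year can hurt. The convex-average property of each ATEM does not justify this inference, because the two groups also differ in *when* they were treated.

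We study when the inference is valid. We work with a threshold-crossing version of the choice equation that Yanagi uses to motivate parallel trends, which has a unit fixed effect, time effects, and state dependence. Call two counts *ordered* if the larger count has a weakly larger ATEM for every effect function that is nondecreasing in the treatment path. We obtain four results.

First, in the dynamic logit model with nonnegative state dependence, we compute the worst-case reversal between counts $e$ and $e+m$ exactly. It is the positive part of
$$
\mathbb P(\text{last } m+1 \text{ periods untreated}\mid \text{count } e)+\mathbb P(\text{last } m+1 \text{ periods treated}\mid \text{count } e+m)-1 .
$$
The ordering requirement has one inequality for every increasing set of paths, and it reduces to this single one.

Second, a difference of $m$ periods guarantees ordering, whatever the horizon and the distribution of fixed effects, exactly when $m\ge\sqrt\theta-1$. Here $\theta$ is the odds ratio measuring state dependence. In this sense the number specification has a finite *resolution*.

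Third, this is a property of the logit. Without time effects, the resolution is bounded only if the odds ratio is at least one and does not depend on the fixed effect. Otherwise it grows linearly with the horizon. With unrestricted time effects, only the static logit has bounded resolution.

Fourth, there is a simple repair. In the dynamic logit model with $\theta\geq 1$, the effective treatment "number of treated periods and current status" orders all counts within each status.

The closest work is Leung (2026), who studies contrasts of misspecified exposure mappings under interference. His Theorem 1 represents count contrasts as convex averages of causal effects when treatments are independent given controls, and he shows by example that dependence can reverse signs. We borrow his criterion for a causal contrast. His independence condition excludes both state dependence and unobserved fixed effects, which are our subject. Callaway, Goodman-Bacon, and Sant'Anna (2021) show that comparisons across doses suffer from selection on gains. The reversals here occur even when all units have the same effect function. They also involve no negative regression weights of the kind studied by de Chaisemartin and D'Haultfœuille (2020).

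On the probabilistic side, Efron (1965) shows that independent log-concave variables increase stochastically with their sum. For binary variables, this extends to certain negatively dependent laws (Pemantle, 2000; Borcea, Brändén, and Liggett, 2009). A persistent Markov chain is positively dependent, and its sum can be trimodal (Dekking and Kong, 2011), so these results do not apply. To our knowledge the Markov version, Theorem C.1, is new. Its recursive proof is similar in spirit to the growth couplings of Luczak and Winkler (2004) and Fleurat (2024). We use the classical sufficient statistics of the dynamic logit (Cox, 1958; Chamberlain, 1985). For other senses in which the logit is special, see Chamberlain (2010) on identification and Junker and Sijtsma (2000) on item-total regressions.

Section 2 gives the setup and Section 3 the main results. Section 4 discusses inference, and Section 5 gives a numerical illustration. All proofs are in the appendices.

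## 2 Setup and the Number Specification

We observe outcomes $Y_{it}$, binary treatments $D_{it}$, and covariates $X_i$. Write $\mathbf D_{it}=(D_{i1},\dots,D_{it})$. There is no anticipation, so potential outcomes are $Y_{it}(\mathbf d_t)$.

Fix periods $s<t$, and call $n=t-s$ the *horizon*. Except in Section 4, all probabilities are conditional on $\mathbf D_{is}=0$. The subsequent path is $W_i=(D_{i,s+1},\dots,D_{it})$. For $d\in\{0,1\}^n$, let $|d|=\sum_j d_j$ and $\tau_i(d)=Y_{it}(0,\dots,0,d)-Y_{it}(0)$. The ATEM for the number specification is
$$
\mathrm{ATEM}(e)=\mathbb E\big[\tau_i(W_i)\;\big|\;|W_i|=e\big],\qquad e=1,\dots,n .
$$

Yanagi (2023, Theorem 3.2) identifies the ATEM for any finite-valued effective treatment whose value zero implies the untreated outcome. He assumes overlap, and that untreated trends are mean independent of the whole treatment path given $X_i$. We take this identification as given.

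**Assumption 2.1 (Treatment choice).** With $W_{i0}=0$,
$$
W_{ij}=\mathbf 1\{\alpha_i+\lambda_j+\gamma W_{i,j-1}\ge\varepsilon_{ij}\},\qquad j=1,\dots,n .
$$
The $\varepsilon_{ij}$ are IID and independent of $\alpha_i$, with a distribution function $F$ that is continuous and strictly increasing on $\mathbb R$. The distribution $H$ of $\alpha_i$ is unrestricted.

By the *dynamic logit model* we mean the case in which $F$ is standard logistic and $\lambda_j=0$ for all $j$. Its odds ratio is $\theta=\exp(\gamma)$. Time effects in the outcome equation are always unrestricted.

**Assumption 2.2 (No selection on gains).** $\mathbb E[\tau_i(d)\mid W_i]=\tau(d)$ for every $d$.

This assumption isolates the role of timing, and we relax it in Section 3.4. It does not require the number specification to be correct: $\tau$ may have arbitrary lags and interactions. If gains vary with $X_i$, the analysis can be read conditionally on $X_i$.

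Let $\nu_e$ be the law of $W_i$ given $|W_i|=e$, so that $\mathrm{ATEM}(e)=\sum_d\nu_e(d)\tau(d)$. Paths are ordered coordinatewise. Monotone treatment response (Manski, 1997) implies that $\tau$ is nondecreasing.

**Definition 2.1.** Let $1\le e<e'\le n$.

(i) The *worst-case reversal* $\mathrm{Rev}(e,e')$ is the maximum of $\mathrm{ATEM}(e)-\mathrm{ATEM}(e')$ over nondecreasing $\tau:\{0,1\}^n\to[0,1]$ with $\tau(0)=0$.

(ii) The pair $(e,e')$ is *ordered* if $\mathrm{Rev}(e,e')=0$.

(iii) Given $F$, $\gamma$, and $(\lambda_j)$, the *resolution* $m^*(n)$ is the smallest integer $m\ge1$ such that all pairs with $e'-e\ge m$ are ordered for every $H$.

A pair with $e'=n$ is always ordered.

**Remark 1 (Causal interpretation).** A pair is ordered exactly when $\nu_{e'}$ stochastically dominates $\nu_e$, written $\nu_e\preceq\nu_{e'}$. By Strassen (1965), this holds exactly when the two laws have a coupling $\omega$ supported on $\{d\le d'\}$. In that case, for every $\tau$, monotone or not,
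$$
\mathrm{ATEM}(e')-\mathrm{ATEM}(e)=\sum_{d\le d'}\omega(d,d')\{\tau(d')-\tau(d)\}.
$$
The contrast is then an average effect of adding $e'-e$ treated periods while removing none.

## 3 Identification Analysis

### 3.1 The exact worst-case reversal

For $1\le e<e'\le n-1$ and $m=e'-e$, define
$$
\begin{aligned}
A(e,e')&=\mathbb P\big(D_{i,t-m}=\dots=D_{it}=0\;\big|\;|W_i|=e\big),\\
B(e,e')&=\mathbb P\big(D_{i,t-m}=\dots=D_{it}=1\;\big|\;|W_i|=e'\big),
\end{aligned}
$$
and $R(e,e')=A(e,e')+B(e,e')-1$.

**Theorem 3.1.** Suppose that Assumption 2.2 holds and that treatment follows the dynamic logit model with $\theta\ge1$. For every $H$, every $n$, and all $1\le e<e'\le n-1$,
$$
\mathrm{Rev}(e,e')=\max\{R(e,e'),0\}.
$$

One inequality is elementary. Let $\tau(d)$ indicate that at least $e$ treated periods occur before the last $m+1$ periods. Then $\mathrm{ATEM}(e)=A$ and $\mathrm{ATEM}(e')=1-B$. Hence $R>0$ shows that the pair is not ordered, under any selection model. The content of the theorem is that no other monotone effect function produces a larger reversal.

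### 3.2 The resolution of the number specification

**Theorem 3.2.** Under the conditions of Theorem 3.1, let $m\ge1$ be an integer.

(i) If $m\ge\sqrt\theta-1$, every pair $(e,e+m)$ is ordered, for every $n$ and $H$.

(ii) If $m<\sqrt\theta-1$, then at horizon $n=m+2$ the pair $(1,m+1)$ is not ordered for some two-point $H$.

(iii) If $m\le\sqrt\theta\log2-1$, then at every sufficiently long horizon the pair $(\lfloor n/2\rfloor,\lfloor n/2\rfloor+m)$ is not ordered for some two-point $H$.

(iv) If $H$ is degenerate, all pairs are ordered, for every $\theta\ge1$.

Results (i) and (ii) give the exact requirement. With an odds ratio of 16, counts three apart can always be compared, while counts two apart sometimes cannot. Result (iii) shows that the square-root rate is not an artifact of short panels.

Result (iv) shows that persistence alone never causes a reversal, however strong it is. By (i) with $\theta=1$, neither does heterogeneity alone. The problem lies in their interaction. A unit with a high fixed effect and a small count has probably entered late and stayed. If such units are much more common in one count group than in the group below it, the higher group has had less early treatment.

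### 3.3 Other selection models

For general $F$, define the odds ratio of type $\alpha$ by
$$
\theta(\alpha)=\frac{F(\alpha+\gamma)\{1-F(\alpha)\}}{F(\alpha)\{1-F(\alpha+\gamma)\}} .
$$

**Theorem 3.3.** Suppose that Assumptions 2.1 and 2.2 hold.

(i) Let $\lambda_j=0$ for all $j$. If $\theta(\alpha)$ equals a constant $\theta\ge1$, then
$$
\max_n m^*(n)=\max\{1,\lceil\sqrt\theta\,\rceil-1\}.
$$
In every other case, $\liminf_n m^*(n)/n>0$.

(ii) If $\gamma=0$ and $F$ is logistic up to location and scale, then $m^*(n)=1$ for all $n$ and all time effects. For every other $(F,\gamma)$, there are time effects of period three for which $\liminf_n m^*(n)/n>0$.

A model with constant $\theta(\alpha)$ and no time effects is the dynamic logit after relabeling $\alpha$. Result (i) is therefore a characterization of that model. For the probit with $\gamma\ne0$, $\theta(\alpha)$ tends to zero or infinity as $\alpha\to\infty$, so the resolution is linear in the horizon. Result (ii) shows that Theorem 3.2 cannot be extended to arbitrary time effects in selection.

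These are worst-case statements over $H$ and $\tau$. They do not assert that a reversal occurs in a given application.

### 3.4 Refined effective treatments and sorting

Let $r(d)$ be the number of *spells* of $d$, that is, of maximal blocks of ones. Define
$$
\mathrm{ATEM}(e,j)=\mathbb E\big[\tau_i(W_i)\;\big|\;|W_i|=e,\ D_{it}=j\big],
$$
and define $\mathrm{ATEM}(e,j,r)$ by conditioning also on $r(W_i)=r$. These are the ATEMs of two finer effective treatments, with $O(n)$ and $O(n^2)$ values. We consider nonempty cells only.

The next assumption allows units that are more inclined to take the treatment to gain more from it.

**Assumption 3.1 (Positive sorting).** $\mathbb E[\tau_i(d)\mid W_i,\alpha_i]=\tau(d,\alpha_i)$, where $\tau(d,\cdot)$ is nondecreasing and $H$-integrable for every $d$.

**Theorem 3.4.** Suppose that Assumption 2.1 holds without time effects, and that the effect function is nondecreasing in $d$.

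(i) In the dynamic logit model with $\theta\ge1$, Assumption 3.1 implies $\mathrm{ATEM}(e)\le\mathrm{ATEM}(e')$ whenever $e'-e\ge\sqrt\theta-1$.

(ii) In the same model, under either Assumption 2.2 or Assumption 3.1, $\mathrm{ATEM}(e,j)$ is nondecreasing in $e$ for each $j\in\{0,1\}$.

(iii) For any $F$ and $\gamma$, fix $x\in(0,1]$ and $j\in\{0,1\}$. Under Assumption 2.2, the average of $\mathrm{ATEM}(e,j,r)$ over $r$ with weights proportional to $\binom{e-1}{r-1}\binom{n-e}{r-j}x^r$ is nondecreasing in $e$.

Result (ii) suggests reporting the number specification separately for currently treated and currently untreated units. Result (iii) does not need the logit. The choice $x=1$ weights all paths equally, and so relies on paths with many switches, which are rare when treatment is persistent. The theorem permits a small $x$, which concentrates the weight on paths with few spells.

## 4 Estimation and Statistical Inference

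Suppose that we observe $N$ IID units and that $n$ is fixed. Let $N_e$ be the number of units with $\mathbf D_{is}=0$ and $|W_i|=e$. Let $\hat A$ and $\hat B$ be the sample proportions corresponding to $A(e,e')$ and $B(e,e')$, and put $\hat R=\hat A+\hat B-1$. The two proportions use disjoint groups, so the central limit theorem gives
$$
\frac{\hat R-R}{\{\hat A(1-\hat A)/N_e+\hat B(1-\hat B)/N_{e'}\}^{1/2}}\xrightarrow{d}\mathrm{Normal}(0,1).
$$
Under the conditions of Theorem 3.1, a negative upper confidence limit for $R$ supports the interpretation in Remark 1. This check needs no outcome data and no estimate of $\theta$ or $H$.

Both refinements in Section 3.4 take the value zero exactly when $\mathbf D_{it}=0$. Subject to overlap for the refined cells, Yanagi's (2023) doubly robust estimators and uniform confidence bands apply to them unchanged.

**Remark 2 (Testable implication).** Under the conditions of Theorem 3.1, if $\tau$ is nondecreasing and bounded by $\bar\tau$, then
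$$
\mathrm{ATEM}(e')-\mathrm{ATEM}(e)\ge-\bar\tau\max\{R(e,e'),0\},
$$
and the bound is attained. A larger decline refutes monotone treatment response with that bound. Any decline of $\mathrm{ATEM}(e,j)$ in $e$ refutes it without a bound.

## 5 Numerical Illustration

Take $n=3$ and $\theta=16$. For 90% of units, the probabilities of entering and of remaining in treatment are $1/65$ and $1/5$. For the other 10%, they are $4/5$ and $64/65$. The conditional path probabilities are as follows.

| Path with $e=1$ | Probability | Path with $e=2$ | Probability |
|---|---|---|---|
| 100 | 0.2865 | 110 | 0.1486 |
| 010 | 0.2865 | 101 | 0.0501 |
| 001 | 0.4270 | 011 | 0.8013 |

Here $R(1,2)=0.2865+0.8013-1=0.0878$. Suppose that treatment raises every unit's outcome by one after a two-period delay, so that $\tau(d)=d_1$. Then $\mathrm{ATEM}(1)=0.2865$ and $\mathrm{ATEM}(2)=0.1987$. The second treated period appears to lower the effect by about 31%.

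Conditioning on current status removes the reversal. The ATEM rises from $1/2$ to $1$ among currently untreated units, and from $0$ to $1/17$ among currently treated units.

## Appendix A Proofs

We drop the unit index. For laws $\mu$ and $\nu$ on binary strings of the same length, write $\mu f$ for the mean of $f$, and let
$$
\mathrm{Rev}(\mu,\nu)=\max\{\mu f-\nu f:\ f\text{ nondecreasing},\ 0\le f\le1\}.
$$
Thus $\mu\preceq\nu$ exactly when $\mathrm{Rev}(\mu,\nu)=0$. Also $\mathrm{Rev}(e,e')=\mathrm{Rev}(\nu_e,\nu_{e'})$, since resetting $f(0)$ to zero changes neither mean. We use the standard fact that a nondecreasing likelihood ratio between two laws on $\mathbb R$ implies stochastic dominance.

Let $P_\alpha$ be the law of $W$ given $\alpha$, and let $P_\alpha(\cdot\mid k)$ condition further on $|W|=k$. Without time effects, put $p_0=F(\alpha)$ and $p_1=F(\alpha+\gamma)$. A path $d$ has $r(d)$ entries into treatment, $|d|-r(d)$ continuations, and $r(d)-d_n$ exits. Therefore
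$$
P_\alpha(d)=(1-p_0)^n\,\kappa^{|d|}\,x^{r(d)}\,b^{d_n},\qquad
\kappa=\frac{p_1}{1-p_0},\quad x=\frac1{\theta(\alpha)},\quad b=\frac{1-p_0}{1-p_1}.\tag{A.1}
$$
The function $\kappa(\alpha)$ is increasing. In the dynamic logit, $x=1/\theta$ is constant, and $b(\alpha)=(1+\theta\exp\alpha)/(1+\exp\alpha)$ moves monotonically from $1$ to $\theta$.

Let $Q_k^b$ be the law on $\{d\in\{0,1\}^n:|d|=k\}$ proportional to $x^{r(d)}b^{d_n}$. Then $P_\alpha(\cdot\mid k)=Q_k^{b(\alpha)}$. The quantities $u,v,a,U,V$ are defined at the start of Appendix B.

### A.1 Proof of Theorem 3.1

Let $H_e$ be the probability measure with $dH_e\propto(1-p_0)^n\kappa^e\,dH$. It is well defined because $(1-p_0)^n\kappa^e\le1$. Integrating (A.1) gives $\nu_e=Q_e^{b_e}$ with $b_e=\int b\,dH_e$. Both $dH_{e'}/dH_e$ and $b$ are nondecreasing in $\alpha$, so
$$
1\le b_e\le b_{e'}\le\theta.\tag{A.2}
$$
The result follows from Lemma B.3(i). ∎

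### A.2 Proof of Theorem 3.2

**Results (i) and (iv).** We may assume $e+m\le n-1$. By (A.2),
$$
(m+b_e)(mx+1/b_{e+m})\ge(m+1)^2/\theta .
$$
Lemma B.3(ii) gives (i). If $H$ is degenerate, then $b_e=b_{e+m}$ and the left side is at least one, which gives (iv).

**Result (ii).** If $(k,k+m)$ is ordered for every two-point $H$, Lemma B.4 gives $Q_k^1\preceq Q_{k+m}^\theta$. For $k=1$ and $n=m+2$, Lemma B.3(ii) then requires $(m+1)^2\ge\theta$.

**Result (iii).** Let $k=\lfloor n/2\rfloor$, $l=n-k-m$, and $a=a(k,l)$. By Lemma B.4, it suffices to show that $A+B>1$ in Lemma B.3 with $(b,b')=(1,\theta)$. By (B.1) and Lemma B.1(iii),
$$
A=\prod_{h=0}^m\frac1{1+a(k,l+h)}\ge(1+a)^{-m-1},\qquad
B=\prod_{h=0}^m\frac1{1+x/a(k+h,l)}\ge(1+x/a)^{-m-1}.
$$
The number $\sqrt x$ is a fixed point of $y\mapsto(1-x)y/(1+y)+x$. Lemma B.1(ii) therefore gives, for $j\ge2$,
$$
|a(k,j)-\sqrt x|\le(1-x)\min\{1,|a(k,j-1)-\sqrt x|\}+x|k/j-1| .
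$$
Iterating $J$ times from $j=l$ gives $\limsup_n|a-\sqrt x|\le(1-x)^J$ for every fixed $J$. Hence $a\to\sqrt x$, and
$$
\liminf_n(A+B)\ge2(1+\sqrt x)^{-m-1}>2\exp\{-(m+1)\sqrt x\}\ge1 .\qquad∎
$$

### A.3 Proof of Theorem 3.3

**Result (i).** Without time effects, the functions in Lemma B.5 satisfy $\Omega_1(\alpha)/\Omega_0(\alpha)=\theta(\alpha)$. If $\theta(\alpha)$ is not constant, then one of them is not constant, and that lemma applies.

If $\theta(\alpha)=\theta$ is constant, the bijection $\alpha\mapsto\log[F(\alpha)/\{1-F(\alpha)\}]$ turns the model into the dynamic logit. For $\theta\ge1$, the claim follows from Theorem 3.2(i) and (ii).

Let $\theta<1$, so that $x>1$. Suppose that $m=m^*(n)$ satisfies $m/n\to0$ along a subsequence, and take $k=\lceil2n/3\rceil$. Lemma B.4 gives $Q_k^1\preceq Q_{k+m}^\theta$. Comparing the odds of $d_n=1$ under these laws, and using Lemma B.1(ii) on both sides, we obtain
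$$
1-x+\frac{xk}{n-k}\le a(k,n-k)\le\frac{a(k+m,n-k-m)}x\le\frac{k+m}{n-k-m}.
$$
In the limit $1+x\le2$, a contradiction.

**Result (ii).** In the static logit with scale $\sigma$, the law $P_\alpha(\cdot\mid k)$ is proportional to $\exp(\sum_j\lambda_jd_j/\sigma)$ and does not depend on $\alpha$. So $\nu_k$ is the law of independent Bernoulli variables given that their sum is $k$. Efron's (1965) theorem states that such laws increase stochastically in $k$.

Conversely, suppose that no time effects of period three give $\liminf_n m^*(n)/n>0$. By Lemma B.5, $\Omega_0$ is constant in $\alpha$ for every triple $(\lambda_1,\lambda_2,\lambda_3)$.

Let $g=\log\{F/(1-F)\}$. Comparing the triples $(\lambda,0,0)$ and $(0,0,0)$ gives $g(\alpha+\lambda)-g(\alpha)=g(\lambda)-g(0)$. Since $g$ is continuous and increasing, it is affine, and $F$ is logistic.

Comparing $(0,0,\lambda)$ and $(0,0,0)$ shows that $b(\alpha+\lambda)/b(\alpha)$ does not depend on $\alpha$, with $b$ as in (A.1). Since $b(\alpha)\to1$ as $\alpha\to-\infty$, this ratio is one and $b\equiv1$. Thus $\gamma=0$. ∎

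### A.4 Proof of Theorem 3.4

**Result (i).** Let $e<e'$ and $g_e(\alpha)=\sum_dQ_e^{b(\alpha)}(d)\tau(d,\alpha)$. For $\alpha\le\alpha'$ we have $1\le b(\alpha)\le b(\alpha')\le\theta$. Hence $Q_e^{b(\alpha)}\preceq Q_{e'}^{b(\alpha')}$, by Lemma B.3(ii) if $e'<n$ and trivially if $e'=n$. It follows that $g_e(\alpha)\le g_{e'}(\alpha')$. Next,
$$
\frac{P_\alpha(|W|=e')}{P_\alpha(|W|=e)}=\kappa^{e'-e}\,\frac{u(e',n-e')+b\,v(e',n-e')}{u(e,n-e)+b\,v(e,n-e)}
$$
is nondecreasing in $\alpha$, because the last fraction is nondecreasing in $b$ by Lemma B.1(iii). The laws of the fixed effect given the two counts can therefore be coupled so that $\alpha\le\alpha'$. Taking expectations under this coupling proves the claim.

**Result (ii).** By (A.1), given $(|W|,W_n)=(e,j)$, the path is independent of $\alpha$. Its law is $U_{e,n-e}$ if $j=0$ and $V_{e,n-e}$ if $j=1$. These laws increase in $e$ by Lemma B.2 with $p=q=j$, the step to $e=n$ being trivial. This proves the claim under Assumption 2.2. The conditional law of $\alpha$ is proportional to $(1-p_0)^n\kappa^eb^j\,dH$, so it also increases in $e$. This proves the claim under Assumption 3.1.

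**Result (iii).** By (A.1), the path is uniform given $(|W|,W_n,r(W))$, for any $F$, $\gamma$, and $H$. The cell $(e,j,r)$ contains $\binom{e-1}{r-1}\binom{n-e}{r-j}$ paths, as shown in the proof of Lemma B.1. The weighted average is therefore the mean of $\tau$ under $U_{e,n-e}$ or $V_{e,n-e}$, formed with the chosen $x$. Conclude as in (ii). ∎

## Appendix B Lemmas

Fix $x>0$ and give each binary string $d$ the weight $x^{r(d)}$. Among strings with $k$ ones and $l$ zeros, where $k+l\ge1$, let $u(k,l)$ be the total weight of those ending in 0, and $v(k,l)$ the total weight of those ending in 1. Let $U_{k,l}$ and $V_{k,l}$ be the corresponding normalized laws. Appending one symbol gives
$$
u(k,l+1)=u(k,l)+v(k,l),\qquad v(k+1,l)=x\,u(k,l)+v(k,l).\tag{B.1}
$$
Define
$$
z_0=\frac v{u+v},\qquad z_1=\frac v{xu+v},\qquad a=\frac vu\quad(\text{the last for }k,l\ge1).
$$
For $k,l\ge1$, put $\mu_{k,l}[p]=(1-p)U_{k,l}+pV_{k,l}$. If $k=0$ or $l=0$, let $\mu_{k,l}[p]$ be the point mass on the only string.

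Write $\mu\cdot0^h$ and $\mu\cdot1^h$ for the laws obtained by appending $h$ zeros or $h$ ones. Appending preserves $\preceq$, and
$$
U_{k,l+1}=\mu_{k,l}[z_0(k,l)]\cdot0,\qquad V_{k+1,l}=\mu_{k,l}[z_1(k,l)]\cdot1.\tag{B.2}
$$

**Lemma B.1.**

(i) On $k,l\ge1$, both $u$ and $v$ are nondecreasing in each argument.

(ii) For $k,l\ge1$, $\;a(k,l)=(1-x)z_0(k,l-1)+xk/l$.

(iii) If $x\le1$, then $z_0\le z_1$, and $a$, $z_0$, $z_1$ are nondecreasing in $k$ and nonincreasing in $l$.

*Proof.* Split $k\ge1$ ones into $r$ spells, and place these in distinct gaps among the $l+1$ gaps formed by the zeros. The string ends in 1 exactly when the last gap is used. Thus
$$
u(k,l)=\sum_{r\ge1}\binom{k-1}{r-1}\binom lr x^r,\qquad v(k,l)=\sum_{r\ge1}\binom{k-1}{r-1}\binom l{r-1}x^r,
$$
which gives (i).

For (ii), we verify that $v(k,l)=(1-x)v(k,l-1)+(xk/l)u(k,l)$ and then divide by $u(k,l)$. The coefficients of $x$ agree. For $r\ge2$, the coefficient of $x^r$ on the right is
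$$
\binom{k-1}{r-1}\binom{l-1}{r-1}-\binom{k-1}{r-2}\binom{l-1}{r-2}+\binom k{r-1}\binom{l-1}{r-2}=\binom{k-1}{r-1}\binom l{r-1},
$$
by two uses of Pascal's rule.

For (iii), $z_0\le z_1$ is immediate. Both $z_0=a/(1+a)$ and $z_1=a/(x+a)$ increase with $a$. They equal 1 when $l=0$ and 0 when $k=0$. Both monotonicity claims now follow from (ii) by induction on $l$. ∎

The next lemma is the main step of the paper.

**Lemma B.2.** Let $0<x\le1$, $k,l\ge1$, $m\ge0$, and $0\le p\le q\le1$. Put
$$
R_{k,l,m}(p,q)=(1-p)\frac{u(k,l)}{u(k,l+m)}+q\,\frac{v(k,l)}{v(k+m,l)}-1 .
$$
Then $\mathrm{Rev}\big(\mu_{k,l+m}[p],\,\mu_{k+m,l}[q]\big)=\max\{R_{k,l,m}(p,q),0\}$.

*Proof.* Call the two laws $\mu$ and $\nu$, and write the displayed quantity as $R=A+B-1$. Then $A$ is the $\mu$-probability of ending in $0^{m+1}$, and $B$ is the $\nu$-probability of ending in $1^{m+1}$. The function $f(d)=\mathbf 1\{d_1+\dots+d_{k+l-1}\ge k\}$ has $\mu f=A$ and $\nu f=1-B$. Together with $f=0$, this proves the lower bound.

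We prove the upper bound by strong induction on the length $n=k+l+m$. If $m=0$, the total variation distance between $\mu$ and $\nu$ is $q-p=R$, and the bound holds. This includes the base case $n=2$. Now let $m\ge1$.

*Step 1: consequences of the induction hypothesis.* Let $i,j,h\ge1$ with $i+j+h\le n$. We claim that
$$
\mu_{i,j+h-1}[p']\cdot0\;\preceq\;U_{i+h,j}\qquad\text{for }0\le p'\le z_0(i,j+h-1),\tag{B.3}
$$
$$
V_{i,j+h}\;\preceq\;\mu_{i+h-1,j}[q']\cdot1\qquad\text{for }z_1(i+h-1,j)\le q'\le1.\tag{B.4}
$$

By (B.2), claim (B.3) follows from $\mu_{i,j-1+h}[p']\preceq\mu_{i+h,j-1}[q']$, where $q'=z_0(i+h,j-1)\ge p'$. This is trivial if $j=1$, since the second law is then concentrated on the string of ones. If $j\ge2$, use $q'=v(i+h,j-1)/u(i+h,j)$, Lemma B.1(i), and (B.1) to get
$$
R_{i,j-1,h}(p',q')\le\frac{u(i,j-1)}{u(i,j-1+h)}+\frac{v(i,j-1)}{u(i+h,j)}-1\le\frac{u(i,j-1)+v(i,j-1)}{u(i,j)}-1=0 .
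$$
These strings have length less than $n$, so the induction hypothesis applies.

Likewise, (B.4) follows from $\mu_{i-1,j+h}[p']\preceq\mu_{i-1+h,j}[q']$, where $p'=z_1(i-1,j+h)\le q'$. This is trivial if $i=1$. If $i\ge2$, use $1-p'=xu(i-1,j+h)/v(i,j+h)$ to get
$$
R_{i-1,j,h}(p',q')\le\frac{xu(i-1,j)}{v(i,j+h)}+\frac{v(i-1,j)}{v(i-1+h,j)}-1\le\frac{xu(i-1,j)+v(i-1,j)}{v(i,j)}-1=0 .
$$
The induction hypothesis applies again.

Take $(i,j,h)=(k,l,m)$, with the largest $p'$ in (B.3) and the smallest $q'$ in (B.4). By (B.2),
$$
U_{k,l+m}\preceq U_{k+m,l},\qquad V_{k,l+m}\preceq V_{k+m,l}.\tag{B.5}
$$
Next take $h=1$, $p'=0$, and $q'=1$. This gives $U_{i,j}\cdot0\preceq U_{i+1,j}$ and $V_{i,j+1}\preceq V_{i,j}\cdot1$ whenever $i+j<n$. Iterating these relations, and raising trailing zeros to ones, we obtain for $0\le h\le m$
$$
U_{k,l}\cdot0^m\preceq U_{k+h,l}\cdot1^{m-h},\qquad V_{k,l+h}\cdot0^{m-h}\preceq V_{k,l}\cdot1^m.\tag{B.6}
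$$

*Step 2: the case $R\ge0$.* Condition $\mu$ on the number of trailing zeros. If there are at least $m+1$, which has probability $A$, the conditional law is $U_{k,l}\cdot0^m$. If there are exactly $m-h$ with $0\le h\le m$, it is $V_{k,l+h}\cdot0^{m-h}$.

Condition $\nu$ on the number of trailing ones. If there are at least $m+1$, which has probability $B$, the conditional law is $V_{k,l}\cdot1^m$. If there are exactly $m-h$, it is $U_{k+h,l}\cdot1^{m-h}$.

Let $f$ be nondecreasing with values in $[0,1]$. Let $f_U$ and $f_V$ be its means under $U_{k,l}\cdot0^m$ and $V_{k,l}\cdot1^m$. By (B.6),
$$
\mu f-\nu f\le\{Af_U+(1-A)f_V\}-\{Bf_V+(1-B)f_U\}=R(f_U-f_V)\le R .
$$

*Step 3: the case $R<0$.* Both laws are affine in $(p,q)$, so the set $K$ of pairs for which $\mu\preceq\nu$ is convex. It suffices to show that $K$ contains the extreme points of the polygon
$$
\{(p,q):0\le p\le q\le1,\ R_{k,l,m}(p,q)\le0\}.
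$$
Each extreme point either has $R=0$ or is one of $(0,0)$, $(1,1)$, and $(0,1)$. Points with $R=0$ lie in $K$ by Step 2. The points $(0,0)$ and $(1,1)$ lie in $K$ by (B.5).

Finally, suppose that $R_{k,l,m}(0,1)\le0$. By (B.2), the two laws at $(0,1)$ are $\mu_{k,l+m-1}[p']\cdot0$ and $\mu_{k+m-1,l}[q']\cdot1$, where
$$
p'=z_0(k,l+m-1)\le z_1(k+m-1,l)=q' .
$$
By (B.1), $R_{k,l,m-1}(p',q')=R_{k,l,m}(0,1)\le0$. The induction hypothesis orders the two prefixes, so $(0,1)\in K$. ∎

**Lemma B.3.** Let $0<x\le1$, $0<b\le b'$, $k,l,m\ge1$, and $n=k+l+m$. Let $A$ be the $Q_k^b$-probability of ending in $0^{m+1}$, and let $B$ be the $Q_{k+m}^{b'}$-probability of ending in $1^{m+1}$.

(i) $\mathrm{Rev}(Q_k^b,Q_{k+m}^{b'})=\max\{A+B-1,0\}$.

(ii) $Q_k^b\preceq Q_{k+m}^{b'}$ if $(m+b)(mx+1/b')\ge1$. When $k=l=1$, this condition is also necessary.

*Proof.* The two laws are $\mu_{k,l+m}[p]$ and $\mu_{k+m,l}[q]$, where $p$ and $q$ have odds $b\,a(k,l+m)$ and $b'a(k+m,l)$. Lemma B.1(iii) gives $p\le q$, so (i) follows from Lemma B.2.

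Write $u,v,a$ for the values at $(k,l)$. By (B.1) and Lemma B.1(i), $u(k,l+m)\ge u+mv$ and $v(k+m,l)\ge v+mxu$. Hence
$$
A=\frac u{u(k,l+m)+b\,v(k,l+m)}\le\frac1{1+(m+b)a},
$$
$$
B=\frac v{v(k+m,l)+u(k+m,l)/b'}\le\frac1{1+(mx+1/b')/a}.
$$
Both are equalities when $k=l=1$, because $v(1,j)=u(j,1)=x$ for all $j\ge1$. For $y,y'>0$, the inequality $(1+y)^{-1}+(1+y')^{-1}\le1$ is equivalent to $yy'\ge1$. This proves (ii). ∎

**Lemma B.4.** Under Assumption 2.1, let $1\le k<k'\le n$, and suppose that $\nu_k\preceq\nu_{k'}$ for every two-point $H$. Let $\nu$ be any limit point of $P_\beta(\cdot\mid k')$ as $\beta\to\infty$. Then $P_\alpha(\cdot\mid k)\preceq\nu$ for every $\alpha$. In the dynamic logit model with any $\theta>0$, it follows that $Q_k^1\preceq Q_{k'}^\theta$.

*Proof.* Take a path whose last zero is in position $j$, and change that zero to a one. With $d_0=0$, its $P_\beta$-probability is multiplied by
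$$
\frac{F(\beta+\lambda_j+\gamma d_{j-1})}{1-F(\beta+\lambda_j+\gamma d_{j-1})}\cdot\frac{F(\beta+\lambda_{j+1}+\gamma)}{F(\beta+\lambda_{j+1})},
$$
where the second factor is absent if $j=n$. This multiplier diverges as $\beta\to\infty$, and the map on paths is at most $n$-to-one. Applying this at each count from $k$ to $k'-1$ shows that
$$
\rho_\beta:=P_\beta(|W|=k')/P_\beta(|W|=k)\to\infty .
$$

Choose $H$ on $\{\alpha,\beta\}$ so that the odds of $\beta$ given $|W|=k$ equal $\rho_\beta^{-1/2}$. The odds given $|W|=k'$ are then $\rho_\beta^{1/2}/\rho_\alpha$. Along the sequence defining $\nu$, we get $\nu_k\to P_\alpha(\cdot\mid k)$ and $\nu_{k'}\to\nu$. The relation $\preceq$ passes to the limit. In the logit model $\nu=Q_{k'}^\theta$, and we let $\alpha\to-\infty$. ∎

**Lemma B.5.** Under Assumptions 2.1 and 2.2, let the time effects have period three. For $y\in\{0,1\}$, define
$$
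\Omega_y(\alpha)=\frac{F(\alpha+\lambda_1+\gamma y)}{1-F(\alpha+\lambda_1+\gamma y)}\cdot\frac{1-F(\alpha+\lambda_2+\gamma)}{F(\alpha+\lambda_2)}\cdot\frac{1-F(\alpha+\lambda_3)}{1-F(\alpha+\lambda_3+\gamma)} .
$$
If $\Omega_y(\alpha)\ne\Omega_y(\alpha')$ for some $y$, $\alpha$, and $\alpha'$, then $\liminf_nm^*(n)/n>0$.

*Proof.* Write $P=P_\alpha$, $P'=P_{\alpha'}$, and $m=m^*(n)$. Let $\eta>0$ be a lower bound for all transition probabilities of both chains. Changing one coordinate changes $L=\log(P/P')$ by at most $C=4\log(1/\eta)$. With $\mathrm{KL}$ denoting Kullback–Leibler divergence, we bound
$$
I_n=\sum_kP(|W|=k)\,\mathrm{KL}\big(P(\cdot\mid k)\,\|\,P'(\cdot\mid k)\big)
$$
from above and below.

The terms with $k=0$ and $k=n$ vanish. For other $k$, put $k'=\min\{k+m,n\}$. By Lemma B.4, $P(\cdot\mid k)$ and $P'(\cdot\mid k)$ are dominated by a common law $\nu$ on strings with $k'$ ones. A monotone coupling of either with $\nu$ changes at most $m$ coordinates. The means of $L$ under $P(\cdot\mid k)$ and $P'(\cdot\mid k)$ therefore differ by at most $2Cm$. This difference equals the sum of the two divergences between these laws, so $I_n\le2Cm$.

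For the lower bound, consider the windows $\{3j+1,3j+2\}$ for $1\le j\le\lfloor n/3\rfloor-1$. Let $G$ record the sum within each window and all coordinates outside the windows. Since $|W|$ is a function of $G$, the chain rule gives
$$
I_n\ge\mathbb E_P\,\mathrm{KL}\big(P(\cdot\mid G)\,\|\,P'(\cdot\mid G)\big).
$$
No two windows are adjacent, so they are independent given $G$ under both chains. The right side is thus a sum over windows.

With $P$-probability at least $\eta^4$, window $j$ has sum one, $W_{3j}=y$, and $W_{3j+3}=0$. On that event, the odds of $10$ against $01$ in the window are $\Omega_y(\alpha)$ under $P$ and $\Omega_y(\alpha')$ under $P'$. The resulting divergence is a constant $\delta>0$ that does not depend on $j$ or $n$. Hence
$$
2C\,m^*(n)\ge I_n\ge(\lfloor n/3\rfloor-1)\,\eta^4\delta .\qquad∎
$$

## Appendix C Additional Results

Theorem 3.2(iv) concerns a chain that starts untreated. The initial condition is in fact irrelevant.

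**Theorem C.1 (Efron's theorem for two-state Markov chains).** Let $Z_1,\dots,Z_n$ be a time-homogeneous Markov chain on $\{0,1\}$, with all initial and transition probabilities positive. Suppose that
$$
\mathbb P(Z_{j+1}=1\mid Z_j=1)\ge\mathbb P(Z_{j+1}=1\mid Z_j=0).
$$
Then the law of $(Z_1,\dots,Z_n)$ given $\sum_jZ_j=k$ is stochastically nondecreasing in $k$.

*Proof.* As in (A.1), the conditional law is proportional to $c^{d_1}x^{r(d)}b^{d_n}$ for constants $b,c>0$ and $0<x\le1$. Redefine $u$, $v$, $U$, and $V$ using the weight $c^{d_1}x^{r(d)}$. Relations (B.1) and (B.2) are unchanged.

Lemma B.1(i) also remains true. Lengthening the first block of ones, or the first block of zeros, is an injection that preserves $d_1$, the last symbol, and $r(d)$.

The proofs of Lemma B.2 and of sufficiency in Lemma B.3(ii) use only two further facts. One is $z_0\le z_1$, which still holds. The other is that $z_0(k,n'-k)$ is nondecreasing in $k$ at each fixed length $n'$, which implies the same for $z_1$ and $a$.

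To verify this, reverse the strings, which preserves $r(d)$. The new $z_0(k,n'-k)$ is then the probability of $d_1=1$ under the original law $Q_k^c$ on strings of length $n'$. This probability is nondecreasing in $k$ by the original Lemma B.3(ii), applied with $m=1$ and both superscripts equal to $c$.

Sufficiency in Lemma B.3(ii) therefore holds for the new weights. Taking $m=1$ and $b'=b$ proves the theorem, the comparisons involving $k=0$ or $k=n$ being trivial. ∎
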